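# A Logarithmic Law for Information Rents in Linear-Quadratic Risk Networks under Limited Liability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The owner of a network of interdependent risks often delegates its protection to managers whose efforts are hidden and who cannot be fined. We determine the cost of this delegation up to an additive constant that does not depend on the length of the contract. The dynamics are linear with nondegenerate additive Brownian noise, and efforts are unconstrained and have quadratic cost. The loss is either linear, or positive definite quadratic with a stabilizable network. All parties are risk neutral, there is no discounting, and the managers play a recommended Nash equilibrium. Up to a constant, every nearly optimal contract gives manager $i$ the larger of his reservation utility and $\theta_i\log(1+\Delta_i)$. Here $\Delta_i$ is his marginal contribution to the team optimum and $\theta_i$ is an explicit monitoring coefficient. Under quadratic loss and fixed reservation utilities, the information rent per unit time tends to $2\sum_i\theta_i\lambda_i^+$, where $\lambda_i$ is the growth rate of the fastest mode that the other managers cannot control. We also find the least rate of pay that keeps the $q$th moment of the risk bounded, for $q\ge2$. It exceeds the full-information rate by exactly $q\sum_i\theta_i\lambda_i^+$.

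**Keywords:** Systemic Risk · Dynamic Contracts · Limited Liability · Information Rent · Stabilizability

## 1 Introduction

Risk in an enterprise network spreads from node to node, and it can grow exponentially when left alone. The owner (the principal) hires managers (the agents) to contain it. She sees the risk but not their work, so she must reward outcomes. The basic question is how much more this costs than observed work would, and how the difference depends on the network.

Chen, Zhu and Başar [1] posed this question for a single manager and called the difference the *information rent*. They showed that it is zero in a linear-quadratic setting, a property they named *certainty equivalence*. Their formulation asks for nonnegative payments, but their linear-quadratic solution does not impose this constraint. With constant volatility, its payment is Gaussian and can be arbitrarily negative.

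In an unstable network the constraint has a large effect. A manager who cannot be fined may lose his whole stake through bad luck, and he then has no reason to work. The principal can make this event rare by raising the stake. The damage it causes, however, may be exponential in the horizon. With several managers the damage also depends on whether the others are able and willing to take over.

We solve the constrained problem up to an additive constant, for any number of managers and over all path-dependent contracts. We assume linear dynamics, constant invertible volatility, quadratic costs of unconstrained effort, risk neutrality and no discounting. The principal commits to a contract with a fixed set of managers and recommends a Nash equilibrium, in strategies of at most linear growth. Our contributions are the following.

1) We prove that, uniformly in the horizon $T\ge1$ and the reservation utilities $\underline w_i\ge0$, the information rent is
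$$I_R=\sum_i\big(\theta_i\log(1+\Delta_i)-\underline w_i\big)^++O(1).$$
Here $\Delta_i$ is the increase in the team-optimal cost when manager $i$ is removed. The formula holds for a linear loss as in [1], and for a positive definite quadratic loss on a stabilizable network. The rent is a transfer to the managers, and the loss of total welfare stays bounded (Theorem 1).

2) For the quadratic loss and fixed reservation utilities, we characterize long-run certainty equivalence. The rent is logarithmic in $T$ if every exponentially growing mode remains controllable after any one manager is removed. Otherwise it is linear in $T$. For generic link weights, the slope is determined by the subnetworks that only one manager can reach (Corollaries 1 and 2).

3) For a stabilizable network and $q\ge2$, we find the exact least rate of pay at which the $q$th moment of the risk can be kept bounded (Theorem 2).

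### 1.1 Related Work

We describe contracts by continuation utilities, following Holmström and Milgrom [2], Sannikov [3], and Élie and Possamaï [4]. Lemma 1 is a version of their argument. Alvarez, Bayraktar and Ekren [5] solve a linear-quadratic network model with many agents and no lower bound on payments.

That limited liability creates rents goes back to Sappington [6] and Innes [7]. When a single agent can choose any output distribution at a relative entropy cost, the optimal contract is explicit [8, 9, 10]. This covers the special case of our model in which one manager acts on all nodes and his cost matrix is proportional to the inverse noise covariance. The link between quadratic effort cost and entropy used in those works also underlies our lower bound.

Two recent papers are close in subject. Bovo, De Angelis and Villeneuve [11] solve the finite-horizon Holmström–Milgrom problem with limited liability and show that the signing premium grows with the horizon. They have one risk-averse agent and a scalar output with no internal dynamics. Jeong, Su, Sastry and Aswani [12] study a linear system in which one agent chooses between two stabilizing controllers and is paid one of two amounts. Rates of convergence to efficiency in repeated agency without a physical state are studied by Sugaya and Wolitzky [13]. To our knowledge, no earlier work determines the limited-liability rents of several agents who control a dynamical system, or relates these rents to its unstable modes.

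Our contract uses short periods of very strong incentives. Possamaï and Touzi [14] use large constant sensitivities and a logarithmically large initial utility in a single-agent problem. The main new element of our construction is a sequence of mutually insured tests, after which at most one manager is left without a stake.

The quantity $\Delta_i$ is the utility that the pivotal mechanism [15] assigns to an agent. Theorem 2 is a counterpart of the data-rate theorem [16] and of the anytime capacity theorem of Sahai and Mitter [17], with money in place of communication.

### 1.2 Organization of the Paper

Section 2 states the problem. Section 3 derives the incentive constraints and an entropy inequality. Section 4 studies the full-information benchmark with and without a given manager. Section 5 proves the main results. Section 6 gives examples, and Section 7 concludes.

## 2 Problem Formulation

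### 2.1 Systemic Risk with Several Managers

The network has $N$ nodes and $n\ge1$ managers. Over a horizon $T\ge1$, its risk profile $Y_t\in\mathbb R^N$ follows
$$dY_t=\Big(AY_t-\sum_{i=1}^nG_iE^i_t\Big)dt+\Sigma\,dB_t,\qquad Y_0=y_0,\tag{1}$$
where $B$ is a standard Brownian motion. Manager $i$ exerts effort $E^i_t\in\mathbb R^{m_i}$, $m_i\ge1$, at the cost rate $g_i(e)=\frac12e^{\mathsf T}R_ie$. The dynamics of [1] with constant volatility correspond to $n=1$ and $G_1=I$.

We write $G=[G_1,\dots,G_n]$, $R=\mathrm{diag}(R_1,\dots,R_n)$ and $g(E)=\sum_ig_i(E^i)$. The matrix $G_{-i}$ is $G$ without the block $G_i$.

**Assumption 1.** The matrix $\Sigma$ is invertible, each $G_i$ has full column rank, and each $R_i$ is symmetric positive definite.

This assumption is in force throughout. Put $D_i=\Sigma^{-1}G_i$, $F_i=D_i^{\mathsf T}D_i$ and
$$\theta_i=\min_{e\ne0}\frac{e^{\mathsf T}R_ie}{e^{\mathsf T}F_ie},\qquad\bar\theta=\max_i\max_{e\ne0}\frac{e^{\mathsf T}R_ie}{e^{\mathsf T}F_ie}.\tag{2}$$
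Effort $e$ generates relative entropy at the rate $\frac12e^{\mathsf T}F_ie$. Thus $\theta_i$ is the least cost at which manager $i$ can produce one unit of statistical evidence that he is working.

All parties observe the augmented filtration $(\mathcal Y_t)$ of $Y$. A process is *admissible* if it is progressively measurable and bounded by a constant multiple of $1+\sup_{s\le t}|Y_s|$. The multiple may depend on the process. Strategies are admissible processes.

We use the weak formulation. By the Girsanov theorem with Beneš's condition [18, Section 3.5], each strategy profile $E$ determines a law $\mathbb P^E$ under which (1) holds with a Brownian motion $B^E$. These laws are equivalent, and $\sup_t|Y_t|$ has all moments under each of them. Every $\mathbb P^E$-martingale is a stochastic integral with respect to $B^E$.

The principal's loss $\ell$ has one of two forms.

**(Q)** $\ell=\frac12\int_0^TY_t^{\mathsf T}QY_t\,dt+\frac12Y_T^{\mathsf T}HY_T$, where $Q\succ0$, $H\succeq0$, and $(A,G)$ is stabilizable.

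**(L)** $\ell=\int_0^T\rho^{\mathsf T}Y_t\,dt+\rho^{\mathsf T}Y_T$, where $\rho\in\mathbb R^N$.

The letters $C$ and $\gamma$ denote positive constants that may change from line to line. They may depend on the model data and on a moment order $q$. They never depend on $T$, the reservation utilities or the contract. We write $a\asymp b$ for $\gamma b\le a\le Cb$.

### 2.2 Contracts and Information Rent

A *contract* $(c,E)$ consists of a recommended profile $E$ and $\mathcal Y_T$-measurable, $\mathbb P^E$-integrable payments $c^i\ge0$. Nonnegative intermediate payments can be included in $c^i$, since there is no discounting. Under a profile $\tilde E$, the utility of manager $i$ is
$$U_i(\tilde E)=\mathbb E^{\tilde E}\Big[c^i-\int_0^Tg_i(\tilde E^i_t)\,dt\Big].\tag{3}$$
We write $w_i=U_i(E)$.

**Definition 1 (Feasibility).** A contract is *incentive compatible* (IC) if $U_i(\tilde E)\le w_i$ for every $i$ and every profile $\tilde E$ that differs from $E$ only in component $i$. It is *feasible* if in addition $w_i\ge\underline w_i$ for all $i$, where the reservation utilities $\underline w_i\ge0$ are given.

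The social cost and the principal's cost are
$$J_S(E)=\mathbb E^E\Big[\ell+\int_0^Tg(E_t)\,dt\Big],\qquad J_P=\mathbb E^E\Big[\ell+\sum_ic^i\Big]=J_S(E)+\sum_iw_i.\tag{4}$$
Let $J_P^*$ be the infimum of $J_P$ over feasible contracts, and let $V=\inf_EJ_S(E)$. A principal who can dictate efforts pays $\underline w_i+\int_0^Tg_i\,dt\ge0$ to manager $i$, and her optimal cost is $V+\sum_i\underline w_i$.

**Definition 2 (Information Rent and Marginal Contribution).**
$$I_R=J_P^*-V-\sum_i\underline w_i,\qquad\Delta_i=\inf\{J_S(E):E^i\equiv0\}-V.$$

### 2.3 Overview of the Methodology

For the lower bound, we compare the equilibrium with the situation in which manager $i$ does nothing. The relative entropy between the two laws is at most $w_i/\theta_i$. The damage that is typical without him, which is of order $\Delta_i$, therefore occurs in equilibrium with probability at least of order $e^{-w_i/\theta_i}$. Minimizing $w_i+\Delta_ie^{-w_i/\theta_i}$ produces the logarithm.

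The upper bound faces two difficulties. Ordinary work may exhaust a stake with a probability much larger than $e^{-w_i/\theta_i}$. Also, two managers who can replace each other hold small stakes, although losing both may cause exponential damage. We resolve the first difficulty by testing each manager in his best monitored direction. We resolve the second by insuring the other managers against his failure.

## 3 Analysis of the Risk Managers' Incentives

### 3.1 Continuation Utilities

Consider accounts $W^i$ with sensitivities $\zeta^i_t\in\mathbb R^N$ satisfying
$$dW^i_t=g_i(E^i_t)\,dt-(\zeta^i_t)^{\mathsf T}dB^E_t,\qquad W^i_0=w_i,\tag{5}$$
$$R_iE^i_t=D_i^{\mathsf T}\zeta^i_t.\tag{6}$$

**Lemma 1.** (a) *If $(c,E)$ is IC, then $W^i_t=\mathbb E^E[c^i-\int_t^Tg_i(E^i_s)ds\mid\mathcal Y_t]$ is nonnegative and satisfies (5) and (6) for some $\zeta^i$.*

(b) *Let $\zeta^1,\dots,\zeta^n$ be admissible, and define $E$ by (6) and $W$ by (5). If $W^i_T\ge0$ for all $i$, then $(W_T,E)$ is an IC contract with utilities $w_i$.*

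*Proof.* Suppose (5) holds. Let $\tilde E$ differ from $E$ only in component $i$, and put $a=\tilde E^i-E^i$ and $\eta=D_i^{\mathsf T}\zeta^i-R_iE^i$. Since $dB^E=dB^{\tilde E}-D_ia\,dt$,
$$dW^i_t-g_i(\tilde E^i_t)\,dt=\big(\eta_t^{\mathsf T}a_t-g_i(a_t)\big)dt-(\zeta^i_t)^{\mathsf T}dB^{\tilde E}_t.\tag{7}$$
In (b) we have $\eta=0$, and the stochastic integral is a martingale. Hence $U_i(\tilde E)=w_i-\mathbb E^{\tilde E}\int_0^Tg_i(a_t)dt\le w_i$.

In (a), martingale representation gives (5). Let $\tau_k$ be the first time at which $\int_0^t|\zeta^i_s|^2ds$ reaches $k$, or $T$ if there is none. Take
$$a_t=\frac{\eta_t}{\|R_i\|(1+|\eta_t|)}\mathbf 1_{\{t\le\tau_k\}}.$$
The two profiles agree after $\tau_k$, so $U_i(\tilde E)=\mathbb E^{\tilde E}[W^i_{\tau_k}-\int_0^{\tau_k}g_i(\tilde E^i_t)dt]$. By (7), this exceeds $w_i$ unless $\eta=0$ almost everywhere on $[0,\tau_k]$. Letting $k\to\infty$ gives (6).

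Finally, manager $i$ can stop working at time $t$ on the event $\{W^i_t<0\}$. Since $c^i\ge0$, he gains at least $\mathbb E^E[(W^i_t)^-]$ by doing so. Hence $W^i_t\ge0$, and by continuity this holds for all $t$ simultaneously. ∎

### 3.2 An Entropy Inequality

The next result limits how far any contract can move the law of the risk.

**Proposition 1.** *Let $(c,E)$ be IC. Let $\tilde E$ be $E$ with component $i$ replaced by zero, and put $\Gamma_i=\int_0^Tg_i(E^i_t)dt$. Then*
$$\mathbb E^{\tilde E}\,\Gamma_i\le w_i.\tag{8}$$
*For every positive random variable $X$ such that $\log X$ is $\mathbb P^{\tilde E}$-integrable,*
$$\log\mathbb E^EX\ge\mathbb E^{\tilde E}\log X-w_i/\theta_i.\tag{9}$$

*Proof.* Use (7) with $\eta=0$ and $a=-E^i$. It shows that $W^i_t+\int_0^tg_i(E^i_s)ds$ is a local martingale under $\mathbb P^{\tilde E}$. This process is nonnegative, so it is a supermartingale, and (8) follows. By the Girsanov theorem and (2),
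$$\mathbb E^{\tilde E}\log\frac{d\mathbb P^E}{d\mathbb P^{\tilde E}}=-\frac12\mathbb E^{\tilde E}\int_0^T|D_iE^i_t|^2dt\ge-\frac{w_i}{\theta_i}.$$
Jensen's inequality applied to $\mathbb E^EX=\mathbb E^{\tilde E}[X\,d\mathbb P^E/d\mathbb P^{\tilde E}]$ gives (9). ∎

### 3.3 Losses during Ordinary Work

Put $Z_i=D_iF_i^{-1}R_i$. By (6), the sensitivity $Z_ie$ induces the effort $e$.

**Lemma 2.** *Suppose (5) holds and $\zeta^i_t=Z_iE^i_t$ on a progressively measurable set of times $\mathcal W$. Then $X_t=\int_0^t\mathbf 1_{\mathcal W}\,dW^i$ satisfies*
$$\mathbb P^E\Big(\inf_{t\le T}X_t\le-x\Big)\le e^{-x/\bar\theta},\qquad x>0.\tag{10}$$

*Proof.* By (2), $F_i^{-1}\preceq\bar\theta R_i^{-1}$. Hence $|Z_ie|^2=e^{\mathsf T}R_iF_i^{-1}R_ie\le2\bar\theta g_i(e)$. Itô's formula now shows that $e^{-X_t/\bar\theta}$ is a nonnegative supermartingale, and the maximal inequality gives (10). ∎

## 4 Benchmark Scenario: Risk Management under Full Information

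Sections 4.1 and 4.2 concern the loss (Q). Section 4.3 treats (L).

### 4.1 Regret

Let $P\succ0$ be the stabilizing solution of
$$A^{\mathsf T}P+PA-PGR^{-1}G^{\mathsf T}P+Q=0.\tag{11}$$
The gain $K=R^{-1}G^{\mathsf T}P$ makes $A-GK$ Hurwitz, and each of its blocks $K_i=R_i^{-1}G_i^{\mathsf T}P$ is nonzero. For a profile $E$, put $\nu=E-KY$ and define the *regret* as the random variable
$$\mathcal R(E)=\int_0^Tg(\nu_t)\,dt.$$
We decompose $Y=Y^*+x$, where
$$dY^*_t=(A-GK)Y^*_t\,dt+\Sigma\,dB^E_t,\quad Y^*_0=y_0,\qquad\dot x=(A-GK)x-G\nu,\quad x_0=0.$$
Under $\mathbb P^E$, the process $Y^*$ is a stable Gaussian process whose law does not depend on $E$. Stability also gives the pathwise bound $|x_T|^2+\int_0^T|x_t|^2dt\le C\mathcal R(E)$.

**Lemma 3.** *We have $|V-\frac T2\mathrm{tr}(\Sigma\Sigma^{\mathsf T}P)|\le C$, and every profile satisfies*
$$\gamma\,\mathbb E^E\mathcal R(E)-C\le J_S(E)-V\le C\big(1+\mathbb E^E\mathcal R(E)\big).\tag{12}$$

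*Proof.* Itô's formula and (11) give
$$J_S(E)-\tfrac T2\mathrm{tr}(\Sigma\Sigma^{\mathsf T}P)=\tfrac12y_0^{\mathsf T}Py_0+\mathbb E^E\big[\mathcal R+\tfrac12Y_T^{\mathsf T}(H-P)Y_T\big].$$
The right side is at most $C(1+\mathbb E^E\mathcal R)$. The same computation applied to $x$ gives
$$\mathcal R=\tfrac12x_T^{\mathsf T}Px_T+\int_0^T\big(\tfrac12x_t^{\mathsf T}Qx_t+g(Kx_t+\nu_t)\big)dt.$$
The integrand is positive definite in $(x_t,\nu_t)$, so the integral is at least $\gamma_0\mathcal R$ for a constant $\gamma_0\in(0,1)$. Therefore
$$\tfrac12Y_T^{\mathsf T}PY_T\le(1+\gamma_0)\tfrac12x_T^{\mathsf T}Px_T+C|Y_T^*|^2\le(1-\gamma_0^2)\mathcal R+C|Y_T^*|^2.$$
The right side of the first display is thus at least $\gamma_0^2\mathbb E^E\mathcal R-C$. Since $E=KY$ has zero regret, both claims follow. ∎

### 4.2 The Network without One Manager

Let $\mathcal K_i$ be the controllable subspace of $(A,G_{-i})$, with $\mathcal K_1=\{0\}$ if $n=1$. Let $\Pi_i$ be the orthogonal projection onto $\mathcal K_i^\perp$, and let $\bar A_i$ be the restriction of $\Pi_iA$ to $\mathcal K_i^\perp$. When $E^i\equiv0$, the projected risk satisfies
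$$d(\Pi_iY_t)=\bar A_i\Pi_iY_t\,dt+\Pi_i\Sigma\,dB^E_t,$$
whatever the other managers do.

Let $\lambda_i$ be the largest real part of an eigenvalue of $\bar A_i$, with $\lambda_i=-\infty$ if $\mathcal K_i=\mathbb R^N$. Let $d_i$ be the size of the largest Jordan block of $\bar A_i$ with that real part. Define
$$\phi_i(t)=1+\int_0^t\|e^{\bar A_is}\|^2ds,\qquad\Lambda_i=\int_0^T\phi_i(t)\,dt\ \ge T.\tag{13}$$

We need the regret without manager $i$ to be of order $\Lambda_i$ with high probability, and not only in expectation. The following standard estimate will give this.

**Lemma 4.** *Let $\xi$ be a Gaussian vector in a separable Hilbert space, with $\mathrm{var}(\xi):=\mathbb E\|\xi-\mathbb E\xi\|^2>0$. Then $\mathbb P(\|\xi\|^2\le\epsilon\,\mathrm{var}(\xi))\le2\sqrt\epsilon$ for all $\epsilon>0$.*

*Proof.* Let $\alpha_k$ be the eigenvalues of the covariance operator. For $s>0$,
$$\mathbb Ee^{-s\|\xi\|^2}\le\prod_k(1+2s\alpha_k)^{-1/2}\le(2s\,\mathrm{var}(\xi))^{-1/2}.$$
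Apply Markov's inequality with $s=1/(\epsilon\,\mathrm{var}(\xi))$. ∎

**Lemma 5.** (a) *Every profile with $E^i\equiv0$ satisfies*
$$\mathbb P^E\big(\mathcal R(E)\le\epsilon\Lambda_i\big)\le C\sqrt\epsilon,\qquad\epsilon>0.\tag{14}$$

(b) *There is a gain $K^{(i)}$ with zero $i$th block that has the following property. If $\hat Y$ solves (1) with $E=K^{(i)}\hat Y$ and starts from $y$ at time $t\le T$, then for $q\ge2$*
$$\mathbb E\int_t^T|\hat Y_s|^2ds\le C\Lambda_i\Big(1+\frac{|y|^2}{1+t}\Big),\tag{15}$$
$$\sup_{t\le s\le T}\mathbb E|\hat Y_s|^q\le CT^Ce^{q\lambda_i^+T}\Big(1+\frac{|y|^q}{1+t}\Big).\tag{16}$$

(c) $1+\Delta_i\asymp\Lambda_i$.

*Proof.* (a) Both $Y^*$ and $\Pi_ix=\Pi_iY-\Pi_iY^*$ are affine functionals of $B^E$. Hence $\xi=(K_iY^*,\Pi_ix)$ is a Gaussian vector in $L^2[0,T]$. Since $K_iY^*=-\nu^i-K_ix$, we have $\|\xi\|^2\le C\mathcal R(E)$.

As $K_i\ne0$ and $\Sigma$ is invertible,
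$$\mathrm{var}(K_iY^*)\ge\gamma T,\qquad\mathrm{var}(\Pi_iY)\ge\gamma(\Lambda_i-T).$$
Also $\mathrm{var}(\Pi_iY)\le2\,\mathrm{var}(\Pi_ix)+CT$. These bounds give $\mathrm{var}(\xi)\ge\gamma\Lambda_i$, and Lemma 4 yields (14).

(b) By pole placement, choose $K^{(i)}$ with zero $i$th block so that $\hat A=A-GK^{(i)}$ is Hurwitz on $\mathcal K_i$. Then $\hat A$ is block triangular, with a Hurwitz block and $\bar A_i$ on the diagonal. Hence $\|e^{\hat As}\|\le C(1+s)^Ne^{\lambda_i^+s}$, which gives (16).

The off-diagonal block of $e^{\hat As}$ is the convolution of $e^{\bar A_is}$ with an integrable kernel. Young's inequality gives $\int_0^u\|e^{\hat As}\|^2ds\le C\phi_i(u)$. The left side of (15) is therefore at most $C(\phi_i(T-t)|y|^2+\Lambda_i)$. Since $\phi_i$ is nondecreasing,
$$t\,\phi_i(T-t)\le\Lambda_i,\qquad\phi_i(T-t)\le\phi_i(T)\le C\phi_i(T-1)\le C\Lambda_i.$$
This proves (15).

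(c) By (12) and (15), $\Delta_i\le C\Lambda_i$. By (12) and (14), $\Delta_i\ge\gamma\Lambda_i-C$. The claim follows because $\Delta_i\ge0$ and $\Lambda_i\ge1$. ∎

### 4.3 Linear Loss

Under (L), let $\dot k_t+A^{\mathsf T}k_t+\rho=0$ with $k_T=\rho$, as in [1], and put $E^*_t=R^{-1}G^{\mathsf T}k_t$. In this case we define
$$\mathcal R(E)=\int_0^Tg(E_t-E_t^*)\,dt,\qquad\Lambda_i=1+\Delta_i.$$
Itô's formula for $k_t^{\mathsf T}Y_t$ gives $J_S(E)-V=\mathbb E^E\mathcal R(E)$, and so $\Delta_i=\int_0^Tg_i(E^{*i}_t)dt$. Thus (12) holds with absolute constants. If $E^i\equiv0$, then $\mathcal R(E)\ge\Delta_i$ on every path. Hence (14) holds with $C=\sqrt2$ whenever $\Delta_i\ge1$.

## 5 The Principal's Problem

### 5.1 A Lower Bound for All Contracts

Put $w_i^\circ=\max\{\underline w_i,\theta_i\log\Lambda_i\}$.

**Proposition 2.** *Under (Q) or (L), every feasible contract satisfies*
$$J_P-V-\sum_iw_i^\circ\ \ge\ \sum_i|w_i-w_i^\circ|+\tfrac12\big(J_S(E)-V\big)-C.\tag{17}$$
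*Under (L), $C$ depends only on $n$ and $\theta_1,\dots,\theta_n$.*

*Proof.* Let $z_i=(\theta_i\log\Lambda_i-w_i)^+$. We first show that for every $i$
$$1+\mathbb E^E\mathcal R(E)\ge\gamma e^{z_i/\theta_i}.\tag{18}$$
This is trivial if $z_i=0$ or $\Lambda_i\le2$, so assume neither holds. In particular, $w_i\le\theta_i\log\Lambda_i$.

Take $\tilde E$ and $\Gamma_i$ from Proposition 1, and put $X=\min\{1,\mathcal R(\tilde E)/\Lambda_i\}$. By (14), $\mathbb E^{\tilde E}\log X\ge-C$. On every path,
$$\mathcal R(\tilde E)\le2\mathcal R(E)+2\Gamma_i.$$
Hence $\mathcal R(E)\ge\Lambda_iX/4$ on the event $\Omega_0=\{\Gamma_i\le\Lambda_iX/4\}$. By (14), (8) and Markov's inequality,
$$\mathbb P^{\tilde E}(\Omega_0^c)\le\mathbb P^{\tilde E}\big(X\le\Lambda_i^{-1/2}\big)+\mathbb P^{\tilde E}\big(\Gamma_i>\Lambda_i^{1/2}/4\big)\le C\Lambda_i^{-1/4}+4w_i\Lambda_i^{-1/2}\le C\Lambda_i^{-1/4}.$$
Since $\log(1+\mathcal R(E))\ge\mathbf 1_{\Omega_0}\log\Lambda_i+\log(X/4)$, we obtain
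$$\mathbb E^{\tilde E}\log(1+\mathcal R(E))\ge\log\Lambda_i-C.$$
Applying (9) to $1+\mathcal R(E)$ proves (18).

Averaging (18) over $i$ and using (12) gives
$$\tfrac12\big(J_S(E)-V\big)\ge\gamma\sum_ie^{z_i/\theta_i}-C\ge2\sum_iz_i-C.$$
Because $w_i\ge\underline w_i$, we have $w_i-w_i^\circ=|w_i-w_i^\circ|-2z_i$. Substituting these two relations into (4) gives (17). ∎

### 5.2 A Nearly Optimal Contract

Assume (Q). The contract has a reserve $L\ge2$, a speed $M\ge1$, and parameters
$$0<p_j\le1/L,\qquad b_j=\theta_j\log(1/p_j),\qquad w_j\ge b_j+n+1.\tag{19}$$
We specify the sensitivities. Efforts and accounts are then given by (6) and (5), and the payments are $c^j=W^j_T$. In this subsection $\mathbb P=\mathbb P^E$ and $B=B^E$.

Choose $v_j$ with $R_jv_j=\theta_jF_jv_j$, scaled so that $u_j=D_jv_j$ is a unit vector. The contract uses three modes.

*Work with gain $\hat K$.* Set $\zeta^j=Z_j\hat K_jY$ for all $j$, so that $E=\hat KY$.

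*Test of manager $j$ with target $a$.* Let $s$ be the starting time. Set $\zeta^j=\theta_jMu_j$, which induces the effort $Mv_j$ at the cost rate $\theta_jM^2/2$. By (5),
$$\mu_t=p_j\exp\big(-(W^j_t-W^j_s)/\theta_j\big)\quad\text{satisfies}\quad d\mu_t=M\mu_tu_j^{\mathsf T}dB_t.$$
The test ends with a *pass* when $W^j$ has risen by $a$. It ends with a *failure* when $W^j$ has fallen by $b_j$, that is, when $\mu_t=1$. In a *plain* test, $\zeta^k=0$ for $k\ne j$. In an *insured* test, $\zeta^k=-LM\mu_tu_j$ for $k\neq j$, so that
$$dW^k_t=g_k(E^k_t)\,dt+L\,d\mu_t.$$

*Shutdown.* All sensitivities are zero until time $T$.

The contract runs through the following stages, and it stops at time $T$ in whatever stage it has reached.

- **Stage 1.** The managers work with gain $K$. Whenever an account $W^j$ equals $w_j-1$, work is suspended and $j$ takes a plain test with target $1$. Ties are handled in order of index. The stage continues after a pass and ends at the first failure.
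- **Stage 2.** Suppose manager $i$ has failed. The other managers take insured tests with target $L$, one after another, until one fails or all have passed. Let $\kappa$ be the manager who failed most recently. Thus $\kappa=i$ if all the others pass.
- **Stage 3.** The managers work with gain $K^{(\kappa)}$. Manager $\kappa$ exerts no further effort.

A shutdown overrides these rules in two cases. The first is that the total time spent in tests reaches $\delta=M^{-3/2}$. The second is that, in Stage 3, some account falls by $L$ below its value at the start of that stage.

**Proposition 3.** *Assume (Q) and let $q\ge2$. There is a constant $C_0\ge2$ with the following property. For $T\ge1$, $L=C_0T$, any parameters satisfying (19), and all sufficiently large $M$, the construction above is an IC contract with utilities $w_j$, and*
$$\mathbb E\,\mathcal R(E)\le C\Big(1+\sum_kp_k\Lambda_k\Big),\tag{20}$$
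$$\sup_{t\le T}\mathbb E|Y_t|^q\le C\Big(1+T^C\sum_kp_ke^{q\lambda_k^+T}\Big).\tag{21}$$

*Proof.* We write $o(1)$ for quantities that tend to zero as $M\to\infty$ with everything else fixed.

*Step 1: The contract is a functional of $Y$.* In (5), substitute $dB=\Sigma^{-1}(dY-AY\,dt+GE\,dt)$, where $E$ is the recommended effort. During work, the accounts are then explicit integrals of the observed path. During a test, $W^j$ solves a scalar equation driven by $Y$. Its coefficients are Lipschitz on the bounded interval between the two thresholds, so it has a unique strong solution. This solution determines the other accounts.

Let $X^j$ be the part of $W^j-w_j$ accumulated during Stage 1 work. Each pass adds $1$ to the account, so the $l$th plain test of $j$ starts only when $X^j=-l$. The paths of $X^j$ are bounded on $[0,T]$, so there are finitely many switches. The sensitivities are admissible.

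*Step 2: Payments are nonnegative.* In Stage 1, $W^j\ge w_j-1-b_j\ge n$. When Stage 2 begins, $W^i\ge n$ and $W^j\ge b_j+n$ for $j\ne i$.

During an insured test of $j$, every other account changes by at least $L(\mu_t-p_j)\ge-1$. There are at most $n-1$ such tests, and manager $j$ loses at most $b_j$ in his own. All accounts therefore stay at or above $1$ in Stage 2.

If all these tests are passed, each $j\ne i$ has gained $L$ in his own test and lost less than $n$ in the others. If $j$ fails, each $k\ne j$ gains at least $L-1$ in that test. In both cases, every manager other than $\kappa$ enters Stage 3 with at least $L$. The shutdown rule keeps these accounts nonnegative, and $W^\kappa$ stays constant. Lemma 1(b) now shows that the contract is IC.

*Step 3: Tests are cheap.* Condition on the start of a test of $j$ with target $a$. The martingale $\mu$ starts at $p_j$ and stays in $(0,1]$. Hence the test fails with probability at most $p_j$, and the expected quadratic variation of $\mu$ is at most $p_j$.

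By (5), the expected effort cost of $j$ in the test equals his expected gain, which is at most $a$. The expected duration is therefore at most $2a/(\theta_jM^2)$. In an insured test we have $g_k(E^k)\le C|\zeta^k|^2$, so the expected effort cost of the other managers is at most $CL^2p_j\le CL$.

Let $\tau_{j,l}$ be the starting time of the $l$th plain test of $j$, with $\tau_{j,l}=\infty$ if there is no such test. Lemma 2 gives $\mathbb P(\tau_{j,l}<\infty)\le e^{-l/\bar\theta}$. The expected number of plain tests is thus at most $C$, and Stage 2 is reached with probability at most $C\sum_jp_j\le C/L$. Consequently,
$$\mathbb E\int_{\rm tests}g(E_t)\,dt\le C,\qquad\mathbb E[\text{total test time}]\le CM^{-2}.\tag{22}$$

*Step 4: Shutdown is negligible.* By (22), the test time reaches $\delta$ with probability at most $CM^{-1/2}$. By Lemma 2, the second shutdown rule applies with probability at most $ne^{-L/\bar\theta}$.

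During tests $|E|\le CLM$, so $\int_{\rm tests}|E_t|dt\le CLM^{-1/2}$. This is at most $1$ for large $M$. Outside tests $|E|\le C|Y|$. For $\bar Y=\sup_{t\le T}|Y_t|$, Gronwall's inequality gives
$$\mathbb E(1+\bar Y)^{2q}\le e^{C_1T},\tag{23}$$
where $C_1$ is independent of $L$, $M$ and the $p_j$. Put $C_0=\max\{2,\bar\theta(C_1+1)\}$. By the Cauchy–Schwarz inequality,
$$T\,\mathbb E\big[(1+\bar Y)^q;\ \text{shutdown}\big]\le\sqrt n\,Te^{-T/2}+o(1).$$
The time after a shutdown therefore contributes at most $C+o(1)$ to the left sides of (20) and (21).

*Step 5: Stages 1 and 2.* Let $\sigma$ be the first time at which Stage 3 or a shutdown begins, or $T$ if neither does. Before $\sigma$, the process $\nu=E-KY$ vanishes outside tests. Hence $|x_t|\le C(LM^{-1/2}+\delta\bar Y)$ for $t\le\sigma$, and by (23),
$$\mathbb E\sup_{t\le\sigma}|Y_t-Y^*_t|^q=o(1).\tag{24}$$
It follows that $\mathbb E[|Y_t|^q;\,t\le\sigma]\le C+o(1)$. During tests $g(\nu)\le2g(E)+C\bar Y^2$. By (22) and (23), the expected regret before $\sigma$ is also at most $C+o(1)$.

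*Step 6: Stage 3.* Let $\Omega_k$ be the event that Stage 3 begins with $\kappa=k$. We claim that
$$\mathbb E\Big[1+\frac{|Y_\sigma|^q}{1+\sigma};\ \Omega_k\Big]\le Cp_k+o(1).\tag{25}$$
On $\Omega_k$, let $\tau$ be the starting time of the failed plain test. The interval $[\tau,\sigma]$ consists of tests, so $0\le\sigma-\tau\le\delta$. The law of the continuous process $Y^*$ does not depend on $M$. Together with (24), this gives $\mathbb E[|Y_\sigma-Y^*_\tau|^q;\Omega_k]=o(1)$.

Put $\Xi=1+\sup_{t\le T}|Y^*_t|^q/(1+t)$. Splitting $[0,T]$ into unit intervals gives
$$\mathbb E\,\Xi^2\le C\sum_{m\ge0}(1+m)^{-2}\le C.$$
Given $\mathcal Y_{\tau_{j,l}}$, the probability that the test starting at $\tau_{j,l}$ fails and $\Omega_k$ occurs is at most $p_k$. Indeed, manager $k$ must fail this test if $k=j$, and he must fail his single insured test if $k\ne j$. Since $Y^*_{\tau_{j,l}}$ is $\mathcal Y_{\tau_{j,l}}$-measurable,
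$$\mathbb E\Big[1+\frac{|Y^*_\tau|^q}{1+\tau};\ \Omega_k\Big]\le p_k\sum_{j,l}\mathbb E[\Xi;\ \tau_{j,l}<\infty]\le Cp_k\sum_{l\ge1}e^{-l/(2\bar\theta)}\le Cp_k.$$
This proves (25).

In Stage 3 we have $g(\nu)\le C|Y|^2$. On $\Omega_k$ and until a shutdown, $Y$ coincides with the process $\hat Y$ of Lemma 5(b) for manager $k$, started from $Y_\sigma$ at time $\sigma$. Condition on $\mathcal Y_\sigma$ and use (15), (16), (25) and $|y|^2\le1+|y|^q$. Stage 3 then contributes at most $C\sum_kp_k\Lambda_k+o(1)$ to (20), and at most $CT^C\sum_kp_ke^{q\lambda_k^+T}+o(1)$ to (21). Adding the contributions of Steps 4–6 and taking $M$ large completes the proof. ∎

*Remark:* An insured manager profits from a colleague's failure and may work to bring it about. Equation (6) includes this effort in the recommendation, and the test corrects for it. For this reason the managers' inputs need not be statistically distinguishable. They may even act on the same node.

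### 5.3 The Information Rent

**Theorem 1.** *Let Assumption 1 hold, with loss (Q) or (L). There is a constant $C$ such that, for all $T\ge1$ and all $\underline w_i\ge0$,*
$$\Big|I_R-\sum_{i=1}^n\big(\theta_i\log(1+\Delta_i)-\underline w_i\big)^+\Big|\le C.\tag{26}$$
*Every feasible contract with $J_P\le J_P^*+1$ satisfies*
$$J_S(E)-V\le C,\qquad\big|w_i-\max\{\underline w_i,\theta_i\log(1+\Delta_i)\}\big|\le C\quad\text{for all }i.$$
*Under (L), $C$ depends only on $n$, $\theta_1,\dots,\theta_n$ and $\bar\theta$.*

*Proof.* We have $|\log\Lambda_i-\log(1+\Delta_i)|\le C$, by Lemma 5(c) under (Q) and by definition under (L). In view of (17), all claims follow once we find a feasible contract with $J_P\le V+\sum_iw_i^\circ+C$.

Under (Q), apply Proposition 3 with $q=2$ and
$$p_j=\frac1{C_0\Lambda_j},\qquad w_j=\max\{\underline w_j,b_j+n+1\}\le w_j^\circ+C.$$
Condition (19) holds because $\Lambda_j\ge T$. By (20) and (12), $J_S(E)-V\le C$, as required.

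Under (L), a simpler contract suffices. Put $p_j=1/(2\Lambda_j)$, $b_j=\theta_j\log(1/p_j)$ and $w_j=\max\{\underline w_j,b_j+1\}$. Run Stage 1 with the work sensitivities $\zeta^j_t=Z_jE^{*j}_t$ and no shutdown. A manager who fails a test has zero sensitivity from then on, and the others continue as before. All accounts stay nonnegative, so the contract is IC.

As in Step 3, the expected number of tests of each manager is at most $\sum_{l\ge1}e^{-l/\bar\theta}\le\bar\theta$. Each test has expected effort cost at most $1$, and the expected total test time is $o(1)$. Since $E^*$ is bounded on $[0,T]$, the expected regret during tests is at most $2n\bar\theta+o(1)$. Manager $j$ fails with probability at most $\bar\theta p_j$, and his absence then adds at most $\Delta_j$ to the regret. Hence $J_S(E)-V\le3n\bar\theta+o(1)$. ∎

*Remark:* The coefficient $\theta_i$ is set by the best monitored direction available to manager $i$. This direction may be unrelated to the work that makes him valuable. Under (L), the constant in (26) is independent of $N$, $A$ and $\rho$.

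We next express the rent in terms of the network.

**Corollary 1.** *Assume (Q) and fix the reservation utilities. As $T\to\infty$, $I_R=\sum_i\theta_i\psi_i(T)+O(1)$, where*
$$\psi_i(T)=\begin{cases}\log T,&\lambda_i<0,\\ 2d_i\log T,&\lambda_i=0,\\ 2\lambda_iT+(2d_i-2)\log T,&\lambda_i>0.\end{cases}$$
*In particular, $I_R/T\to2\sum_i\theta_i\lambda_i^+$. This limit is zero if and only if*
$$\mathrm{rank}\,[A-sI,\ G_{-i}]=N\quad\text{for every }i\text{ and every }s\in\mathbb C\text{ with }\mathrm{Re}\,s>0.$$

*Proof.* If $\lambda_i<0$, then $\phi_i$ is bounded and $\Lambda_i\asymp T$. Otherwise $\|e^{\bar A_it}\|\asymp(1+t)^{d_i-1}e^{\lambda_it}$. Two integrations give $\Lambda_i\asymp T^{2d_i}$ for $\lambda_i=0$, and $\Lambda_i\asymp T^{2d_i-2}e^{2\lambda_iT}$ for $\lambda_i>0$. Now apply Theorem 1 and Lemma 5(c). By the Hautus test, the eigenvalues of $\bar A_i$ are exactly the points $s$ at which the displayed rank is less than $N$. ∎

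Suppose now that manager $i$ acts on a set of nodes $\mathcal N_i$, so that the columns of $G_i$ are the corresponding coordinate vectors. Draw a link from node $k$ to node $l\neq k$ when $A_{lk}\ne0$. Let $\mathcal U_i$ be the set of nodes that neither belong to $\bigcup_{j\ne i}\mathcal N_j$ nor can be reached from it.

**Corollary 2.** *Let $A$ have nonnegative entries. Let $r_i$ be the Perron root of its principal submatrix on $\mathcal U_i$, with $r_i=0$ if $\mathcal U_i$ is empty. Under the assumptions of Corollary 1,*
$$\lim_{T\to\infty}I_R/T\ge2\sum_i\theta_ir_i.$$
*For a given graph, equality holds for almost every choice of positive link weights and diagonal entries.*

*Proof.* The coordinate subspace of the nodes outside $\mathcal U_i$ is $A$-invariant and contains the range of $G_{-i}$. It therefore contains $\mathcal K_i$. Every eigenvalue of the submatrix on $\mathcal U_i$ is thus an eigenvalue of $\bar A_i$, and $\lambda_i^+\ge r_i$.

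By the structural controllability theorem [19, 20], a system with free diagonal entries in which every node is reachable from an input is controllable for almost every choice of its free entries. We apply this to the nodes outside $\mathcal U_i$. Their coordinate subspace then equals $\mathcal K_i$, and $\lambda_i^+=r_i$. ∎

### 5.4 Rational Stabilizability

Rational controllability, as defined in [1], asks whether the principal can induce a suggested effort. For an unstable network, it is natural to ask as well what rate of pay keeps the risk bounded. No loss function is needed for this question, and we take $\underline w_i=0$.

**Definition 3 (Rational Stabilizability).** The network is *rationally stabilizable in $q$th moment at pay rate $\pi$* if there are IC contracts, one for each $T\ge1$, such that
$$\sup_{T\ge1}\ \sup_{t\le T}\mathbb E^E|Y_t|^q<\infty,\qquad\limsup_{T\to\infty}\frac1T\sum_i\mathbb E^Ec^i\le\pi.$$
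Let $\pi_q$ be the infimum of such rates. Let $\pi^b$ be the corresponding infimum when the principal can dictate efforts and need only reimburse their cost.

**Theorem 2.** *Let Assumption 1 hold, let $(A,G)$ be stabilizable, and let $q\ge2$. Write $P_\epsilon$ for the stabilizing solution of (11) with $Q=\epsilon I$. Then*
$$\pi^b=\lim_{\epsilon\downarrow0}\tfrac12\mathrm{tr}(\Sigma\Sigma^{\mathsf T}P_\epsilon),\qquad\pi_q=\pi^b+q\sum_{i=1}^n\theta_i\lambda_i^+.\tag{27}$$

*Proof.* We use the loss (Q) with $Q=\epsilon I$ and $H=0$, and write $C_\epsilon$ for the resulting constants. Put $h_\epsilon=\frac12\mathrm{tr}(\Sigma\Sigma^{\mathsf T}P_\epsilon)$. By Lemma 3, $h_\epsilon=\lim_{T\to\infty}V/T$. Hence $h_\epsilon$ decreases to a limit $h$ as $\epsilon\downarrow0$.

Consider any family of profiles with $\mathbb E^E|Y_t|^q\le\beta$ for all $t$ and $T$. Since $J_S\ge V$,
$$\mathbb E^E\int_0^Tg(E_t)\,dt\ge\big(h_\epsilon-\tfrac\epsilon2\beta^{2/q}\big)T-C_\epsilon.$$
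The lower limit of the effort cost per unit time is thus at least $h$. The feedback $R^{-1}G^{\mathsf T}P_\epsilon Y$ keeps all moments bounded at a long-run effort cost of at most $h_\epsilon$. This proves $\pi^b=h$.

Suppose now that the profiles come from IC contracts, and let $\lambda_i>0$. Take $\tilde E$ from Proposition 1. Under $\mathbb P^{\tilde E}$, the vector $\Pi_iY_T$ is Gaussian with $\mathrm{var}(\Pi_iY_T)\ge\gamma e^{2\lambda_iT}$. Lemma 4 gives $\mathbb E^{\tilde E}\log|Y_T|\ge\lambda_iT-C$. By (9) with $X=|Y_T|^q$,
$$w_i\ge\theta_i\big(q\lambda_iT-C-\log\beta\big).$$
The remaining managers have $w_i\ge0$. The expected total pay equals $\sum_iw_i+\mathbb E^E\int_0^Tg(E_t)dt$, so $\pi_q\ge h+q\sum_i\theta_i\lambda_i^+$.

For the reverse inequality, apply Proposition 3 with
$$p_k=L^{-1}e^{-q(\lambda_k^++\epsilon)T},\qquad w_k=b_k+n+1.$$
We have $\Lambda_k\le CT^Ce^{2\lambda_k^+T}$ and $q\ge2$, so the right sides of (20) and (21) are bounded in $T$. The $q$th moments are therefore bounded, and Lemma 3 bounds the expected effort cost by $h_\epsilon T+C_\epsilon$. Thus $\pi_q\le h_\epsilon+q\sum_k\theta_k(\lambda_k^++\epsilon)$. Let $\epsilon\downarrow0$. ∎

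## 6 Case Studies

In this section all reservation utilities are zero.

### 6.1 One-Node System Case

Let $N=n=1$ and $G=1$, so that $\theta=R\Sigma^2$. Under (Q), Corollary 1 gives
$$I_R=O(1)+\begin{cases}\theta\log T,&A<0,\\ 2\theta\log T,&A=0,\\ 2\theta AT,&A>0.\end{cases}$$
Under (L) with $A>0$ and $\rho>0$, we have $\Delta_1\asymp e^{2AT}$. Theorem 1 again gives $I_R=2\theta AT+O(1)$. The same problem has zero rent when negative payments are allowed [1].

For $A>0$, the solution $P_\epsilon$ tends to $2AR$, and Theorem 2 gives
$$\pi^b=\theta A,\qquad\pi_q=\theta A+q\theta A.$$
Mean-square stability therefore costs exactly three times as much under hidden effort as under full information. The two terms of $\pi_q$ correspond to the two requirements in [17]. There, a channel must provide a rate above the growth exponent of the plant, and a reliability above $q$ times that exponent.

### 6.2 Network Case

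Take the two-node network used in [1],
$$A=\begin{pmatrix}2&a\\0&2\end{pmatrix},\qquad a>0,$$
in which risk flows from node 2 to node 1. Let every effort component have cost coefficient $1.5$, let $\Sigma=I$, and use the loss (Q). Then $\theta_i=1.5$, and Corollary 1 gives the following rents.

| Arrangement | Information rent, up to $O(1)$ |
|---|---|
| One manager for both nodes | $6T+3\log T$ |
| One manager at each node | $6T+1.5\log T$ |
| Two managers, both at node 2 | $3\log T$ |
| One manager at each node, with a link from node 1 to node 2 added | $3\log T$ |

In the second arrangement, the whole linear term goes to the manager of node 2, whom his colleague cannot replace. In the fourth, the added link raises the growth rate of the unmanaged risk. It nevertheless removes the linear term, because each manager can now reach the other's node. The $O(1)$ terms depend on the link weights.

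## 7 Conclusion

For linear-quadratic risk networks with risk-neutral managers and limited liability, we have determined the information rent up to a constant that is independent of the horizon. Each manager's utility is governed by the logarithm of his marginal contribution. Under quadratic loss, the rent grows linearly exactly when some manager is indispensable for an exponentially growing mode. The same modes determine the extra pay needed for moment stability.

The upper bounds use commitment and short periods of large effort. They establish that the recommended profile is a Nash equilibrium, but not that it is the only one. We have not treated bounded or sign-constrained effort, discounting, state-dependent volatility, or collusion among managers, and the sharp rent in those settings is left open.
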